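# A SHORT PROOF OF GLOBAL WELL-POSEDNESS IN QUASICONVEX SET-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Kuroiwa and Rocca proved that a finite-dimensional set-optimization problem with compact convex values is globally well-posed under quasiconvexity in an embedding sense, continuity, and boundedness of the level sets and of the nonempty set of weak minimizers. We give a short proof from the definitions, with no embedding and no appeal to well-posedness results for vector problems.

The same proof works for ordinary cone-quasiconvex maps under the remaining hypotheses, as those authors asked. A separate argument shows that, for continuous cone-quasiconvex maps whose set of weak minimizers is nonempty and bounded, the level sets need not be bounded.

2020 *Mathematics Subject Classification*: 90C29, 90C31, 49K40, 49J53.

*Key words and phrases*: Set-optimization, Global well-posedness, Quasiconvexity, Domination property.

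## 1. INTRODUCTION

Global well-posedness asks that approximate solutions of an optimization problem approach its solution set. For scalar problems the role of convexity and quasiconvexity in this property is classical [1, 7]. The notions available for vector problems are compared in [14], and quasiconvex vector problems are treated in [6].

For set-optimization, global notions appear in [17] and in the paper [4] of Crespi, Kuroiwa and Rocca. Later developments include [3, 5, 15]. The main result of [4], Theorem 2 there, is restated below as Corollary 1. Its proof embeds the problem in the normed space of Kuroiwa and Nuriya [11]. Continuity, quasiconvexity, weak minimizers and minimizing sequences are each transferred to that space, and the conclusion is then drawn from the vector theorem of [6].

In this paper we replace all of this, including the vector theorem, by two observations.

1. Every point $x$ is dominated by a weak minimizer $w$.
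2. By quasiconvexity, every point of the segment $[w,x]$ is at least as good as $x$. A minimizing sequence that stays away from the solution set can therefore be pulled back to a bounded one at a fixed positive distance from that set, and this is impossible.

The first observation is the familiar domination property, and we prove it in the usual way (cf. [12]). Cutting a segment at a fixed distance from the solution set is also a standard device for scalar problems (cf. [1, 7]). What makes it work for sets is that the endpoint $w$ is chosen anew for each term of the sequence.

The argument needs only the usual cone-quasiconvexity of [2, 10], so it answers the question at the end of [4]. Our main purpose is the simpler proof. We have not had access to the full texts of [3, 5, 6, 15], and we claim no priority for the weaker hypotheses.

Sections 2 and 3 contain the notation and the definitions of quasiconvexity. The complete proof of the theorem of [4] is in Section 4. Section 5, which is not needed for that proof, deals with unbounded level sets, and Section 6 collects some final comments.

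## 2. SETTING

Throughout, $K\subseteq\mathbb R^m$ is a pointed closed convex cone, $p\in\operatorname{int}K$ is fixed, and $\mathcal B$ is the closed unit ball. We use freely that $K+K=K$ and $K+\operatorname{int}K=\operatorname{int}K$. Since $K\neq\mathbb R^m$, we can also fix a nonzero $\ell\in\mathbb R^m$ with $\langle\ell,\cdot\rangle\ge0$ on $K$. Then $\langle\ell,\cdot\rangle>0$ on $\operatorname{int}K$.

Nonempty compact sets $A,B\subseteq\mathbb R^m$ are compared by
$$A\le^l_K B\iff B\subseteq A+K,\qquad\qquad A<^l_K B\iff B\subseteq A+\operatorname{int}K .$$
The set $A+K$ is closed and $A+\operatorname{int}K$ is open. As $B$ is compact,
$$A<^l_K B\iff B\subseteq A+\operatorname{int}K+tp\quad\text{for some }t>0. \tag{1}$$
This is also equivalent to $B+r\mathcal B\subseteq A+K$ for some $r>0$, the other form used in [4].

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $F:X\to2^{\mathbb R^m}$ have nonempty compact values. In [4] the values are also convex, which we need only in order to state the hypotheses of that paper. We study the problem
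$$P(F,K)\qquad\qquad\min_{x\in X}F(x).$$

**Definition 1.** A point $w\in X$ is a *weak minimizer* if no $u\in X$ satisfies $F(u)<^l_K F(w)$. We write $W=\operatorname{WEff}(F,X)$ for the set of these points.

The map $F+K$ is *upper semicontinuous* (usc) if, for each $x\in X$ and $\eta>0$,
$$F(y)+K\subseteq F(x)+K+\eta\mathcal B\quad\text{for all }y\in X\text{ near }x.$$
It is *Hausdorff continuous* if, in addition, the inclusion with $F(x)$ and $F(y)$ exchanged holds for all $y\in X$ near $x$.

Given $t>0$, choose $\eta>0$ with $tp+\eta\mathcal B\subseteq K$. Upper semicontinuity then gives
$$F(y)\subseteq F(x)+K-tp\quad\text{for all }y\in X\text{ near }x. \tag{2}$$

## 3. QUASICONVEXITY AND LEVEL SETS

**Definition 2** ([2, 10]). The map $F$ is *$K$-quasiconvex* if the set
$$S(a):=\{y\in X: a\in F(y)+K\}$$
is convex for every $a\in\mathbb R^m$.

The hypothesis of [4] is stronger, and we recall it only to identify its level sets. The embedding space consists of formal differences $[A,B]$ of nonempty compact convex sets, and $[A,B]$ is nonnegative when $A\subseteq B+K$.

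**Definition 3** ([4]). A convex-valued $F$ is *$K$-quasiconvex in the embedding sense* if all sublevel sets of $y\mapsto[F(y),\{0\}]$ are convex.

Since $[A,B]-[F(y),\{0\}]=[A,B+F(y)]$, the sublevel set at $[A,B]$ is
$$\{y\in X: A\subseteq F(y)+B+K\}. \tag{3}$$
For $A=\{a\}$ and $B=\{0\}$ this is $S(a)$.

Our proof works with the set of points that are at least as good as a given $x\in X$:
$$L(x):=\{y\in X:F(x)\subseteq F(y)+K\}=\bigcap_{a\in F(x)}S(a). \tag{4}$$
Note that $x\in L(x)$.

## 4. GLOBAL WELL-POSEDNESS AND DOMINATION

We use the notions of [4, formula (9) and Definition 7].

**Definition 4.** A sequence $\{x^k\}\subseteq X$ is *minimizing* if there are $\varepsilon_k\downarrow0$ such that
$$F(x^k)\not\subseteq F(u)+\operatorname{int}K+\varepsilon_kp\qquad\text{for all }u\in X\text{ and all }k. \tag{5}$$
Problem $P(F,K)$ is *globally well-posed* if each minimizing sequence has a subsequence along which $\operatorname{dist}(x^k,W)\to0$.

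**Lemma 1.** *If $F+K$ is usc and $L(x)$ is bounded, then $L(x)\cap W\neq\emptyset$.*

*Proof.* Let $y$ be a limit of points of $L(x)$. By (2), $F(x)\subseteq F(y)+K-tp$ for every $t>0$. Since $F(y)+K$ is closed, $y\in L(x)$. Thus $L(x)$ is compact.

Again by (2), the function $\varphi(y):=\min_{a\in F(y)}\langle\ell,a\rangle$ is lower semicontinuous. It therefore attains its minimum over $L(x)$ at some point $w$. If $F(w)\subseteq F(u)+\operatorname{int}K$ for some $u\in X$, then $u\in L(x)$ and $\varphi(u)<\varphi(w)$, which is impossible. Hence $w\in W$. ∎

**Lemma 2.** *Let $F+K$ be usc and let $W$ be bounded. If every $L(x)$ is convex and meets $W$, then $\operatorname{dist}(x^k,W)\to0$ for every minimizing sequence $\{x^k\}$.*

*Proof.* Otherwise, after passing to a subsequence, $\operatorname{dist}(x^k,W)\ge r>0$ for all $k$. The convex set $L(x^k)$ contains both $x^k$ and a point of $W$, so it contains a point $z^k$ with $\operatorname{dist}(z^k,W)=r$.

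Since $W$ is bounded, we may assume that $z^k\to z\in X$. Then $\operatorname{dist}(z,W)=r$, so $z\notin W$. By (1), there are $u\in X$ and $t>0$ with
$$F(z)\subseteq F(u)+\operatorname{int}K+2tp .$$
For large $k$ we have $\varepsilon_k\le t$. Using $z^k\in L(x^k)$ and then (2), we obtain
$$\begin{aligned}F(x^k)&\subseteq F(z^k)+K\subseteq F(z)+K-tp\\&\subseteq F(u)+\operatorname{int}K+tp\subseteq F(u)+\operatorname{int}K+\varepsilon_kp .\end{aligned}$$
This contradicts (5). ∎

**Theorem 1.** *Let $F$ be $K$-quasiconvex and let $F+K$ be usc. Suppose that every $S(a)$ is bounded and that $W$ is nonempty and bounded. Then $\operatorname{dist}(x^k,W)\to0$ for every minimizing sequence. In particular, $P(F,K)$ is globally well-posed.*

*Proof.* By (4), every $L(x)$ is convex and bounded. Apply Lemmas 1 and 2. ∎

**Corollary 1** ([4, Theorem 2]). *Let $F$ have nonempty compact convex values and be $K$-quasiconvex in the embedding sense, with $F+K$ Hausdorff continuous. Suppose that the sets (3) are bounded for all nonempty compact convex $A,B$, and that $W$ is nonempty and bounded. Then $P(F,K)$ is globally well-posed.*

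*Proof.* Each $S(a)$ is one of the sets (3), so it is convex and bounded. Theorem 1 applies. ∎

**Remark 1.** Section 5 of [4] asks whether Corollary 1 extends to $K$-quasiconvex maps. Theorem 1 shows that it does.

## 5. UNBOUNDED LEVEL SETS

Boundedness of the level sets entered only through Lemma 1. For continuous $K$-quasiconvex maps, the conclusion of that lemma already follows when $W$ is nonempty and bounded.

To prove this we use a scalarization of Gerstewitz type for sets (cf. [8]), together with an open-and-closed argument of the kind used to study connectedness of efficient sets. For the latter see [16], and especially [9, Theorem 4.1 and Lemma 6.1].

**Theorem 2.** *Let $F$ be $K$-quasiconvex, let $F+K$ be Hausdorff continuous, and let $W$ be nonempty and bounded. Then every $L(x)$ meets $W$, and $\operatorname{dist}(x^k,W)\to0$ for every minimizing sequence.*

*Proof.* For $x,y\in X$ put
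$$g(x,y):=\min\{t\in\mathbb R:F(x)+tp\subseteq F(y)+K\}.$$
The set on the right is closed and upward closed. It is nonempty because the values are compact and $p\in\operatorname{int}K$, and it is bounded below, as one sees by applying $\ell$. So $g$ is well defined. From the definition and (1),
$$g(x,x)\le0,\qquad g(x,z)\le g(x,y)+g(y,z),\qquad g(x,y)<0\iff F(y)<^l_KF(x). \tag{6}$$

Given $x$ and $t>0$, Hausdorff continuity yields, as in (2), that $g(x',x)\le t$ and $g(x,x')\le t$ for $x'$ near $x$. By the triangle inequality in (6), $g$ is therefore jointly continuous. Each $g(x,\cdot)$ is quasiconvex, because its sublevel set at $t$ is $\bigcap_{a\in F(x)}S(a+tp)$.

Two further facts follow from (6). Every minimizer of $g(x,\cdot)$ over $X$ lies in $W$, and every $w\in W$ minimizes $g(w,\cdot)$. In particular the set
$$D:=\{x\in X: g(x,\cdot)\text{ attains its minimum over }X\}$$
is nonempty.

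*The set $D$ is closed.* Let $x^k\in D$ converge to $x$, and let $w^k\in W$ minimize $g(x^k,\cdot)$. The sequence $\{w^k\}$ has a cluster point in $X$, which minimizes $g(x,\cdot)$ by continuity.

*The set $D$ is open in $X$.* Choose $R>\sup_{v\in W}\|v\|$ and let $Z:=\{z\in X:\|z\|=R\}$. Let $x\in D$, and let $w\in W$ minimize $g(x,\cdot)$. No point of $Z$ is a minimizer, since $Z\cap W=\emptyset$. As $Z$ is compact, all $x'\in X$ near $x$ satisfy
$$g(x',w)<g(x',z)\qquad\text{for every }z\in Z.$$
If $y\in X$ and $\|y\|>R$, the segment $[w,y]$ meets $Z$, so quasiconvexity gives $g(x',y)>g(x',w)$. Hence a minimizer of $g(x',\cdot)$ over the compact set $X\cap R\mathcal B$, which contains $w$, is a minimizer over $X$. Thus $x'\in D$.

Since $X$ is connected, $D=X$. For any $x\in X$, a minimizer $w$ of $g(x,\cdot)$ satisfies $g(x,w)\le g(x,x)\le0$, so $w\in L(x)\cap W$. The sets $L(x)$ are convex by (4), and Lemma 2 completes the proof. ∎

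Theorem 2 applies, for instance, to $F(x)=\{\min(|x|,1)\}$ on $X=\mathbb R$ with $K=\mathbb R_+$, where $S(1)=\mathbb R$ is unbounded.

Every $K$-convex map is $K$-quasiconvex, so Theorem 2 also gives [4, Corollary 1] whenever $F+K$ is Hausdorff continuous. That corollary is stated without a continuity assumption, but some such assumption is needed on a general closed convex $X$.

**Example 1.** Take $X=[0,1]^2$, $K=\mathbb R_+$, $p=1$ and $F=\{f\}$, where $f(s,0)=s$ and $f(s,t)=t$ for $t>0$. The function $f$ is convex, all its level sets are bounded, and $W=\{(0,0)\}$. The points $x^k=(1,1/k)$ satisfy (5) with $\varepsilon_k=1/k$, yet $\operatorname{dist}(x^k,W)\ge1$.

## 6. CONCLUDING REMARKS

The theorem of [4] rests on two properties of the sets $L(x)$: they reach the solution set, and they are convex. For single-valued $F$, Section 4 also reproves the vector theorem of [6] in the form quoted in [4].

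In Lemma 2 convexity serves only to produce an intermediate value of $\operatorname{dist}(\cdot,W)$, so it would suffice for each $L(x)$ to be connected. This is in the spirit of the quasiconnected vector functions of Miglierina and Molho [13].

The proof of Theorem 2, unlike that of Theorem 1, uses both halves of Hausdorff continuity. We have not determined whether upper semicontinuity of $F+K$ is enough there.

## REFERENCES

1. G. Beer and R. Lucchetti, Minima of quasi-convex functions, *Optimization*, **20** (1989), 581-596.
2. J. Benoist and N. Popovici, Characterizations of convex and quasiconvex set-valued maps, *Math. Meth. Oper. Res.*, **57** (2003), 427-435.
3. G. P. Crespi, M. Dhingra and C. S. Lalitha, Pointwise and global well-posedness in set optimization: a direct approach, *Ann. Oper. Res.*, **269** (2018), 149-166.
4. G. P. Crespi, D. Kuroiwa and M. Rocca, Convexity and global well-posedness in set-optimization, *Taiwanese J. Math.*, **18** (2014), 1897-1908.
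5. G. P. Crespi, D. Kuroiwa and M. Rocca, Quasiconvexity of set-valued maps assures well-posedness of robust vector optimization, *Ann. Oper. Res.*, **251** (2017), 89-104.
6. G. P. Crespi, M. Papalia and M. Rocca, Extended well-posedness of quasiconvex vector optimization problems, *J. Optim. Theory Appl.*, **141** (2009), 285-297.
7. A. L. Dontchev and T. Zolezzi, *Well-posed Optimization Problems*, Springer, Berlin, 1993.
8. E. Hernández and L. Rodríguez-Marín, Nonconvex scalarization in set optimization with set-valued maps, *J. Math. Anal. Appl.*, **325** (2007), 1-18.
9. V. T. Hieu, E. A. S. Köbis, M. A. Köbis and P. H. Schmölling, Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization, arXiv:2312.14783.
10. D. Kuroiwa, Convexity for set-valued maps, *Appl. Math. Letters*, **9** (1996), 97-101.
11. D. Kuroiwa and T. Nuriya, A generalized embedding vector space in set optimization, in: *Proceedings of the Fourth International Conference on Nonlinear and Convex Analysis*, 2006, pp. 297-304.
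12. D. T. Luc, *Theory of Vector Optimization*, Springer, Berlin, 1989.
13. E. Miglierina and E. Molho, Generalized convexity and well-posedness in vector optimization, in: *Recent Advances in Optimization*, Datanova, Milano, 2003, pp. 131-138.
14. E. Miglierina, E. Molho and M. Rocca, Well-posedness and scalarization in vector optimization, *J. Optim. Theory Appl.*, **126** (2005), 391-409.
15. K. Som and V. Vetrivel, Global well-posedness of set-valued optimization with application to uncertain problems, *J. Global Optim.*, **85** (2023), 511-539.
16. A. R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *J. Optim. Theory Appl.*, **40** (1983), 537-557.
17. W. Y. Zhang, S. J. Li and K. L. Teo, Well-posedness for set optimization problems, *Nonlinear Anal.*, **71** (2009), 3769-3778.
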